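# Adaptive elastic net for group testing with many covariates, overlapping pools and adaptive retesting

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Gregory, Wang and McMahan (2019) proved the oracle property of the adaptive elastic net for group testing with a fixed number of covariates and a growing number of independent groups. We relax both restrictions, for the logistic model with known assay accuracies and a bounded parameter set. Under an identifiability condition, a bound on the covariates' mean squares and a minimum signal condition, every global minimizer selects the true model with probability tending to one. Pools may overlap, have any size, and depend on the covariates and on all earlier results. The number $p$ of covariates may be exponential in a power of the sample size $N$. With $s$ active covariates, a reweighted version equals the oracle estimator with high probability once the signals exceed a multiple of $\{(s+\log p)/N\}^{1/2}$. This order cannot be improved uniformly over protocols. For independent individuals with sub-Gaussian covariates, we prove asymptotic normality in two cases. The first is separately tested groups of size at most $m$, with $m(s+1)^2=o(N)$. The second is local overlapping designs of bounded degree, which need not contain independent groups, when the disease is rare enough or the assays accurate enough and $s$ is at most a small power of $N$.

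**KEY WORDS:** Adaptive elastic net; Group testing; High-dimensional regression; Oracle property; Overlapping pools.

## 1. Introduction

Since Dorfman (1943), laboratories have reduced the cost of screening by assaying pools of specimens. Regression with such data is difficult because the true statuses are hidden and each assay ties several of them together. When pools overlap, or when early results determine later pools, these ties can extend across the whole sample.

Gregory et al. (2019) applied the adaptive elastic net (Zou and Zhang, 2009) to group testing. Their main theorem gives selection consistency and asymptotic normality. It holds the dimension fixed, needs a growing number of independent groups, bounds third derivatives of the log-likelihood, and rests on a consistency lemma for some local minimizer. Later work treats multiple infections (Lin et al., 2019), Bayesian selection (Joyner et al., 2020) and post-selection inference (Shen et al., 2024). We know of no oracle theorem for pooled data in high dimensions or without independent groups.

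High-dimensional results are available for misclassified individual tests (Song et al., 2020). There are also general theories of penalized estimation (Loh and Wainwright, 2017; Gauss and Nagler, 2024), the second of which allows dependent data. These need restricted strong convexity of the loss, or curvature conditions on the summands of an estimating equation. A general protocol gives a non-concave log-likelihood that is the logarithm of one sum over $2^N$ configurations, and we know of no way to verify such conditions for it.

We prove selection consistency without any curvature condition on the observed log-likelihood. It holds for every protocol that identifies the parameter at the parametric rate (Theorems 1 and 2). We then prove asymptotic normality for groups of any size $o(N)$ when $s$ is fixed, for smaller groups when $s$ grows, and for a class of connected overlapping designs (Theorem 3). Section 5 shows that the signal and group-size conditions cannot be weakened in general.

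Several tools are borrowed.

- Randomized rounding of a likelihood to a lattice comes from Barron et al. (2008); see also Chatterjee and Barron (2014).
- The reweighting scheme and its contraction argument follow Zhang (2013).
- Exchanging copies of a random field on their clusters of disagreement is due to van den Berg (1993). The cyclic version for higher cumulants appears in Jaffe and Moser (2007).
- Deducing normality from a quadratic likelihood expansion is Le Cam's argument (Le Cam and Yang, 2000).
- Proposition 2(b) adapts the dimension-dependent bias known in adaptive linear regression (Lattimore and Szepesvári, 2020, Chapter 20; Lattimore, 2023).

## 2. Testing protocols and the log-likelihood

Let $X_i\in\mathbb R^p$ and $Y_i\in\{0,1\}$ be the covariates and true status of individual $i$. Put $x_i=(1,X_i^T)^T$ and $\phi=(\alpha,\beta^T)^T$, with coordinates indexed by $0,\dots,p$. Given the covariates, the $Y_i$ are independent with means $\eta_i(\phi)=\eta(x_i^T\phi)$, where $\eta(u)=e^u/(1+e^u)$. The true parameter is $\phi_0$, and $\eta_i=\eta_i(\phi_0)$.

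At step $l$, a *protocol* either stops or chooses a pool $\mathcal P_l\subseteq\{1,\dots,N\}$ and an assay with known sensitivity $\mathrm{Se}_l$ and specificity $\mathrm{Sp}_l$. The choice may depend on all covariates, all earlier outcomes and independent randomization. Given the statuses and the past, the assay is positive with probability $\mathrm{Se}_l$ if the pool contains a positive individual, and $1-\mathrm{Sp}_l$ otherwise. The protocol stops after finitely many steps. We write $\mathcal D_N$ for everything observed, including the covariates.

Let $g_l(y)$ be the probability of the observed outcome of assay $l$ when the statuses are $y$. It depends only on $(y_i)_{i\in\mathcal P_l}$. The probabilities of the protocol's choices involve neither $y$ nor $\phi$. Up to a constant, the log-likelihood is therefore

$$\ell(\phi)=\log\sum_{y\in\{0,1\}^N}\exp\Big(\sum_i y_ix_i^T\phi\Big)\prod_l g_l(y)\;-\;\sum_i\log(1+e^{x_i^T\phi}).\tag{1}$$

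The conditional law of $Y$ given $\mathcal D_N$ is proportional to the summand in (1). The derivatives of the first term are thus the conditional cumulants of $\sum_iY_ix_i$. That term is convex and $\eta'\le1/4$, so

$$\ell(\phi)+\tfrac18\sum_i(x_i^T\phi)^2\quad\text{is convex in }\phi.\tag{2}$$

Also, $\exp\{\ell(\phi)-\ell(\phi_0)\}$ is the conditional expectation, given $\mathcal D_N$, of the likelihood ratio of the complete data $(X,Y)$.

## 3. Penalized estimation under a general protocol

Fix $R\ge1$ and let $\Phi=\{\phi:\|\phi\|\le R\}$. We study minimizers over $\Phi$ of

$$Q(\phi)=-\ell(\phi)+\lambda\Big\{\frac{1-\theta}2\|\beta\|^2+\theta\sum_{j=1}^p\omega_j|\beta_j|\Big\}.\tag{3}$$

Here $\theta\in(0,1]$ is fixed, $\omega_j\in[0,\infty]$, and $\infty\cdot0=0$. We use three choices of weights.

- The *elastic net* has $\omega_j=1$.
- The *adaptive elastic net* has $\omega_j=|\tilde\beta_j|^{-\gamma}$, for an initial estimator $\tilde\beta$ and a fixed $\gamma>0$.
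- The *reweighted estimator* has $\theta=1$ and starts from $\phi^{(0)}=0$. Its $k$th iterate $\phi^{(k)}$ minimizes (3) with $\omega_j=1\{|\beta_j^{(k-1)}|\le\tau\}$, for a threshold $\tau>0$.

Let $S_0=\{j:\beta_{0j}\ne0\}$, and define

$$s=|S_0|,\qquad d=s+1,\qquad A=\{0\}\cup S_0,\qquad L=\log(3p),\qquad b=\min_{j\in S_0}|\beta_{0j}|,$$

with $b=1$ if $S_0$ is empty. Let $\bar x_i$ be the subvector of $x_i$ indexed by $A$. An *oracle estimator* maximizes $\ell$ over $\Phi$ subject to $\beta_{S_0^c}=0$. The protocol, the covariate law, $p$ and $\phi_0$ may all change with $N$.

## 4. Technical results

All proofs are in the appendices. The letters $c$ and $C$ denote positive constants that depend only on the fixed constants in the assumptions. We use two assumptions throughout.

**(C.1)** $\|\phi_0\|\le R-1$, and for a constant $K$ the event $E_N=\{\max_j\sum_ix_{ij}^2\le KN\}$ has probability tending to one.

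**(C.2)** For a constant $\kappa>0$ and all $\Delta\in\mathbb R^{p+1}$,
$$\mathbb E\exp[\{\ell(\phi_0+\Delta)-\ell(\phi_0)\}/2]\le\exp\{-\kappa N\min(\|\Delta\|^2,1)\}.$$

The left side of (C.2) is the Hellinger affinity between two laws of the data, so (C.2) is a quantitative identifiability condition. Further testing can only decrease the affinity, which makes the condition easy to check.

**Proposition 1:** *Let the $X_i$ be i.i.d., with $\mathbb E(v^Tx_i)^2\le K$ and $P(|v^Tx_i|\ge c_0)\ge c_0>0$ for all unit vectors $v$. Let $\|\phi_0\|\le R$. Suppose that the protocol begins in one of the following ways, with prespecified assays satisfying $\mathrm{Se}+\mathrm{Sp}-1\ge c_0$.*

*(a) It tests at least $c_0N$ prespecified disjoint pools of size at most $K$.*

*(b) It applies Dorfman testing to a partition of the sample into pools of size at most $K$. The partition may depend on the covariates.*

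*Then (C.2) holds, whatever assays follow.*

This covers individual, master pool, Dorfman and array testing with bounded pool sizes. We next show that suitable initial estimators exist. Put $r_N=(dL/N)^{1/2}$.

**Lemma 1:** *Under (C.1) and (C.2), the elastic net satisfies $\|\hat\phi-\phi_0\|=O_p(r_N)$ if $\lambda=O\{(NL)^{1/2}\}$ and $\lambda\theta\ge C(NL)^{1/2}$ with $C$ large enough. For fixed $p$ the lower bound is unnecessary, so the maximum likelihood estimator is included.*

**Theorem 1:** *Assume (C.1), (C.2) and $\|\tilde\beta-\beta_0\|_\infty=O_p(r_N)$. Suppose that*

$$\frac{\lambda\,d^{1/2}}{b^{\gamma}N^{1/2}}\to0\qquad\text{and}\qquad\frac{\lambda}{r_N^{\gamma}\{N(d+L)\}^{1/2}}\to\infty.\tag{4}$$

*Then every adaptive elastic net estimator satisfies*
$$P\{\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta_0)\}\to1\qquad\text{and}\qquad\|\hat\phi-\phi_0\|=O_p\{(d/N)^{1/2}\}.$$

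**Remark 1:** For fixed $p$ and $\phi_0$, (4) reads $\lambda N^{-1/2}\to0$ and $\lambda N^{(\gamma-1)/2}\to\infty$. These are the tuning conditions of Gregory et al. (2019). For fixed $s$ and $b$, (4) can be met whenever $\log p=o(N^{\gamma/(\gamma+1)})$. Their information condition is local, whereas (C.2) is global because our conclusion concerns global minimizers.

Reweighting allows smaller signals and gives a finite-sample statement.

**Theorem 2:** *Under (C.1) and (C.2) there are constants $C_1,C_2$, depending only on $(\kappa,K,R)$, with the following property. Let $t\ge0$ and suppose that*
$$\lambda\ge C_1\{N(d+L+t)\}^{1/2},\qquad\tau=C_2\lambda/N,\qquad b>2\tau.$$
*Then, with probability at least $P(E_N)-e^{-t}$, every iterate $\phi^{(k)}$ with $k\ge1+\log_2N$ is an oracle estimator and has $\operatorname{sign}(\beta^{(k)})=\operatorname{sign}(\beta_0)$.*

Normality needs some restriction on the protocol, as Section 5 shows. We consider two classes of designs. In both, the $X_i$ are i.i.d. and $\mathbb E\exp\{(v^T\bar x_i)^2/K\}\le2$ for all unit vectors $v\in\mathbb R^d$.

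**(G) Large groups.** The sample has a nonrandom partition into groups of size at most $m$, with $md^2=o(N)$. Each group is tested by an arbitrary protocol that uses only its own specimens, covariates, outcomes and randomization.

**(O) Overlapping pools.** There are constants $D\ge2$ and $r\ge1$, and a nonrandom graph on the individuals with degrees at most $D$, such that any two members of a pool are adjacent. Each individual takes part in at most $r$ assays.

The protocol is local in the following sense. Assay errors and randomization are generated by independent random elements $W_1,\dots,W_N$, independent of $(X,Y)$. The assays involving $i$, with their outcomes, are determined by the triples $(X_k,Y_k,W_k)$ within graph distance $r$ of $i$.

In addition, one of the following holds.

- *(i) Rare disease.* For a constant $\rho\ge1$, every assay has $1-\mathrm{Sp}\le\mathrm{Se}\le\rho(1-\mathrm{Sp})$, and $\mathbb EY_i\le(6eD\rho^r)^{-1}$.
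- *(ii) Accurate assays.* All error rates are at most $r^{-1}(6eD)^{-3(D+1)}$. The protocol ends with a diagnosis of each individual, which is correct whenever all assays involving that individual are correct.

For example, place each individual in two pools of bounded size by any fixed design, and retest those whose pools are both positive. This protocol is local, and its graph may be connected.

Let $H=-\nabla_A^2\ell(\phi_0)$, and let $\mathcal I_N=\mathbb EH$ be the total Fisher information of the oracle model.

**Theorem 3:** *Assume the conditions of Theorem 1. Assume also either (G), or (O) with $d\le N^c$ for a sufficiently small constant $c>0$. Then, for any nonrandom nonzero $u=u_N\in\mathbb R^d$, the adaptive elastic net satisfies*

$$\frac{u^T(\hat\phi_A-\phi_{0A})}{(u^T\mathcal I_N^{-1}u)^{1/2}}\to N(0,1)\quad\text{in distribution.}\tag{5}$$

*The left side changes by $o_p(1)$ if $\hat\phi$ is replaced by an oracle estimator, or if $\mathcal I_N$ is replaced by the observed information $-\nabla_A^2\ell(\hat\phi)$.*

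*In case (G), if $d$ and the law of $\bar x_i$ are fixed, a finite second moment of $\bar x_i$ may replace the sub-Gaussian condition.*

**Remark 2:** In fixed dimension, groups of any size $o(N)$ are thus allowed, with no assumption on third derivatives. The numerical constants in (O) are very conservative, and we do not know whether (i) and (ii) can be dropped.

**Remark 3:** The proofs of Theorems 1 and 3 apply to every local minimizer with $Q(\hat\phi)\le Q(\phi_0)$. We make no claim about the time an EM algorithm needs to find one.

## 5. Sharpness of the conditions

**Proposition 2:** *Let the $X_i$ be independent $N(0,I_p)$ vectors with $\log p=o(N)$. Let $\alpha_0=0$, and let all active coefficients equal $b$.*

*(a) Suppose that $s\ge1$, $p-s\to\infty$ and $Nb^2\le\log(p-s+1)$. For every protocol and selection rule, some $S_0$ of size $s$ is misidentified with probability at least $3/4-o(1)$.*

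*(b) Suppose that $s\to\infty$, $s^2=o(N)$ and $b=(s/N)^{1/2}/3$. There is a protocol, tailored to $\phi_0$ and satisfying (C.2), under which the oracle estimator has a wrong sign with probability tending to one.*

*(c) Let $s=0$ and $0<a<1/2$. There is a protocol satisfying (C.2), with separately tested groups of size at most $2aN$, under which (5) fails for the oracle estimator.*

Parts (a) and (b) show that the signal order $\{(d+L)/N\}^{1/2}$ in Theorem 2 is optimal over protocols when $p\to\infty$, $p\ge2d$ and $d(d+L)=o(N)$. Particular protocols may admit smaller signals. Part (c) shows that the condition $m=o(N)$ in fixed dimension cannot be weakened to $m\le cN$.

## Appendix A. Proofs of Lemma 1 and Theorems 1 and 2

**Lemma A.1:** *Under (C.1) and (C.2), let $t\ge0$ and $\nu=C(NL)^{1/2}$ with $C$ large enough. On an event contained in $E_N$, of probability at least $P(E_N)-e^{-t}$, every $\|\Delta\|\le3R$ satisfies*

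$$\ell(\phi_0+\Delta)-\ell(\phi_0)\le-cN\|\Delta\|^2+\nu\|\Delta_{A^c}\|_1+C(d+t).\tag{6}$$

*Proof.* Write $f(\Delta)$ for the left side, and let $\psi(\Delta)=\min(\|\Delta\|^2,1)$. Put $a_j=1$ for $j\in A$ and $a_j=L$ otherwise. Consider the lattice with spacing $\delta_j=(a_j/N)^{1/2}$ in coordinate $j$, and let $\Gamma(u)=\sum_j(Na_j)^{1/2}|u_j|$. Summing over the lattice,

$$\sum_ue^{-\Gamma(u)}=\prod_j\Big(1+\frac2{e^{a_j}-1}\Big)\le e^{d+1}.$$

By (C.2), $\sum_u\exp\{f(u)/2+\kappa N\psi(u)-\Gamma(u)\}$ has mean at most $e^{d+1}$. By Markov's inequality, outside an event of probability $e^{-t}$ every lattice point satisfies

$$f(u)\le-2\kappa N\psi(u)+2\Gamma(u)+2(d+1+t).\tag{7}$$

Fix data in $E_N$ for which (7) holds. Round each $\Delta_j$ independently to one of its two neighboring lattice values, so that the result $u_j$ has mean $\Delta_j$. Let $\mathbb E_u$ denote expectation over the rounding. Then $\mathbb E_u\Gamma(u)=\Gamma(\Delta)$. Also $\operatorname{Var}u_j\le\delta_j|\Delta_j|$, so $N\mathbb E_u\|u-\Delta\|^2\le\Gamma(\Delta)$. By (2) and Jensen's inequality,

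$$\mathbb E_uf(u)\ge f(\Delta)-\tfrac18\sum_j\operatorname{Var}(u_j)\sum_ix_{ij}^2\ge f(\Delta)-K\Gamma(\Delta)/8.$$

Moreover, $2\psi(u)\ge\psi(\Delta)-2\|u-\Delta\|^2$. Averaging (7) therefore gives

$$f(\Delta)\le-\kappa N\psi(\Delta)+(2+2\kappa+K/8)\Gamma(\Delta)+2(d+1+t).$$

Now $\psi(\Delta)\ge\|\Delta\|^2/(9R^2)$ and $\Gamma(\Delta)\le(Nd)^{1/2}\|\Delta\|+(NL)^{1/2}\|\Delta_{A^c}\|_1$. The term $(Nd)^{1/2}\|\Delta\|$ is absorbed by half of the quadratic term, at the cost of $Cd$. This proves (6). ∎

Write $w_j=\lambda\theta\omega_j$ and $\mu=\lambda(1-\theta)$. Define $\varepsilon_j=w_j$ for $j\in S_0$ and $\varepsilon_j=(\nu-w_j)_+$ for $j\notin S_0$. Let

$$B=d+t+(\|\varepsilon\|+\mu R)^2/N.$$

**Lemma A.2:** *On the event of Lemma A.1, and for arbitrary data-dependent weights, every minimizer $\hat\phi$ of (3) has the following properties.*

*(i) $\|\hat\phi-\phi_0\|\le C(B/N)^{1/2}$.*

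*(ii) $\hat\beta_j=0$ whenever $j\notin S_0$ and $w_j>C\{N(B+L)\}^{1/2}$.*

*Proof.* We may assume $B<\infty$. Let $\Delta=\hat\phi-\phi_0$. The inequality $Q(\hat\phi)\le Q(\phi_0)$ gives

$$f(\Delta)\ge\sum_{j\notin A}w_j|\Delta_j|-\sum_{j\in S_0}w_j|\Delta_j|-\mu R\|\Delta\|\ge\nu\|\Delta_{A^c}\|_1-(\|\varepsilon\|+\mu R)\|\Delta\|.\tag{8}$$

Together with (6), this yields $cN\|\Delta\|^2\le(\|\varepsilon\|+\mu R)\|\Delta\|+C(d+t)$, which proves (i).

By (i) and (8), $f(\Delta)\ge\nu\|\Delta_{A^c}\|_1-CB$. Let $e_j$ be a coordinate vector and $0<\delta\le1$. Applying (6) at $\Delta\pm\delta e_j$ gives
$$\ell(\hat\phi\pm\delta e_j)-\ell(\hat\phi)\le\nu\delta+CB.$$
By (2), the left side is at least $\pm\delta\,\partial_j\ell(\hat\phi)-KN\delta^2/8$. If $B\le N$, taking $\delta=(B/N)^{1/2}$ gives
$$|\partial_j\ell(\hat\phi)|\le\nu+C(NB)^{1/2}.$$
If $B>N$, the same bound follows from $|\partial_j\ell|\le\sum_i|x_{ij}|\le K^{1/2}N$.

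Moving a nonzero $\hat\beta_j$ toward zero keeps $\hat\phi$ in $\Phi$ and does not increase the ridge term. Minimality then forces $w_j\le|\partial_j\ell(\hat\phi)|$, which proves (ii). ∎

*Proof of Lemma 1.* If $\lambda\theta\ge\nu$, then $\|\varepsilon\|\le d^{1/2}\lambda$, so $B=O(dL+t)$. If $p$ is fixed, then $\|\varepsilon\|=O(N^{1/2})$ for any $\lambda=O(N^{1/2})$. Apply Lemma A.2(i) with $t$ fixed but arbitrarily large. ∎

*Proof of Theorem 1.* Dividing the first expression in (4) by the second shows that $r_N/b\to0$. Hence $\min_{j\in S_0}|\tilde\beta_j|\ge b/2$ with probability tending to one. Since $b\le R$, (4) gives

$$\|w_{S_0}\|+\mu R=o_p(N^{1/2}),\qquad\min_{j\notin S_0}w_j\big/\{N(d+L)\}^{1/2}\to\infty\ \text{ in probability}.\tag{9}$$

Thus $B=d+t+o_p(1)$. Lemma A.2, with $t$ fixed but arbitrarily large, gives the rate and $P(\hat\beta_{S_0^c}=0)\to1$. The remaining signs are correct because $(d/N)^{1/2}\le r_N=o(b)$. ∎

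*Proof of Theorem 2.* Work on the event of Lemma A.1, with $C_1$ large enough that $\lambda\ge\nu$. Let $\Delta^{(k)}=\phi^{(k)}-\phi_0$. At step $k$ we have $\varepsilon_j\le\lambda$. Since $b>2\tau$, a nonzero $\varepsilon_j$ requires $|\Delta_j^{(k-1)}|>\tau$. Hence
$$\|\varepsilon\|\le\lambda\|\Delta^{(k-1)}\|/\tau=N\|\Delta^{(k-1)}\|/C_2.$$
For large $C_2$, Lemma A.2(i) gives
$$\|\Delta^{(k)}\|\le\tfrac12\|\Delta^{(k-1)}\|+C\{(d+t)/N\}^{1/2}.$$

As $\|\Delta^{(0)}\|\le R$, a large $C_1$ ensures $\|\Delta^{(k)}\|<\tau$ for all $k\ge\log_2N$. At every later step the weights are $0$ on $S_0$ and $1$ elsewhere, so $B=d+t$. Lemma A.2(ii) gives $\beta^{(k)}_{S_0^c}=0$. The other coordinates are unpenalized, so $\phi^{(k)}$ is an oracle estimator. Its signs are correct because $\tau<b$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Three copies of the statuses

Given $\mathcal D_N$, draw $Y^1,Y^2,Y^3$ independently from the conditional law of $Y$. Under $\phi_0$, each pair $(\mathcal D_N,Y^a)$ has the law of $(\mathcal D_N,Y)$. Call $i$ *disputed* if $Y_i^1,Y_i^2,Y_i^3$ are not all equal.

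Split the disputed individuals into *cells* so that no pool meets two cells. The rule for doing so may depend only on the data and the disputed set. Under (G), the cells are the intersections of the disputed set with the groups. Under (O), they are its connected components in the graph.

Permuting the three copies within one cell leaves the disputed set unchanged. On a pool that meets the cell, it permutes the three restrictions to that pool, because the pool's other members are undisputed. By (1), it preserves the conditional law of the triple under every $\phi$.

Let $\zeta$ be a non-real cube root of unity. For each cell $\mathcal C$, put $z_{\mathcal C}=\sum_{i\in\mathcal C}(Y_i^1+\zeta Y_i^2+\zeta^2Y_i^3)\bar x_i$. The coefficient in parentheses has modulus one for disputed individuals and is zero for the others. Define

$$T=\sup_{\|v\|=1}\Big(\sum_{\mathcal C}|v^Tz_{\mathcal C}|^3+\sum_i|v^T\bar x_i|^3\Big)^{1/3}.$$

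**Lemma B.1:** *For every $\phi$ and every unit $v\in\mathbb R^d$, we have $|\nabla_A^3\ell(\phi)[v,v,v]|\le\mathbb E_\phi(T^3\mid\mathcal D_N)$.*

*Proof.* Let $J^a=\sum_iY_i^av^T\bar x_i$, so that $J^1+\zeta J^2+\zeta^2J^3=\sum_{\mathcal C}v^Tz_{\mathcal C}$. Since $1+\zeta+\zeta^2=0$, we may center the $J^a$. By independence, the cube of the left side has conditional mean equal to three times the third conditional cumulant of $J^1$.

A cyclic permutation within $\mathcal C$ multiplies $z_{\mathcal C}$ by $\zeta$ or $\zeta^2$ and fixes the other cell sums. All mixed terms in the cube of the right side therefore have mean zero. By (1),

$$\nabla_A^3\ell(\phi)[v,v,v]=\tfrac13\,\mathbb E_\phi\Big\{\sum_{\mathcal C}(v^Tz_{\mathcal C})^3\Bigm|\mathcal D_N\Big\}-\sum_i\eta''(x_i^T\phi)(v^T\bar x_i)^3.$$

The claim follows because $|\eta''|\le1$. ∎

### B.2 Two conditions that imply the theorem

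Sections B.3 and B.4 verify the following conditions.

**(R.1)** We have $d=o(N)$ and $\|\sum_i\bar x_i\bar x_i^T\|=O_p(N)$. For some nonrandom $t_N>0$ with $dt_N^3=o(N^{3/2})$,
$$\log\mathbb E\{\exp(dT/t_N)\mid\mathcal D_N\}=O_p(d).$$

**(R.2)** We have $\|H-\mathcal I_N\|_F=o_p(N)$. For every nonrandom sequence of unit vectors $v$, also $\|(H-\mathcal I_N)v\|=o_p(Nd^{-1/2})$.

Let $U=\nabla_A\ell(\phi_0)$. We identify vectors in $\mathbb R^d$ with vectors supported on $A$.

**Lemma B.2:** *Assume (C.1), (C.2) and (R.1). For each fixed $M$, the norm of $\nabla_A^3\ell(\phi_0+\Delta)$ is $O_p(t_N^3)$, uniformly over $\Delta\in\mathbb R^d$ with $\|\Delta\|\le M(d/N)^{1/2}$. Moreover, oracle estimators and the estimator of Theorem 1 satisfy*

$$\|H(\hat\phi_A-\phi_{0A})-U\|=o_p(N^{1/2}).\tag{10}$$

*Proof.* Let $\Lambda(\Delta)=\log\mathbb E\{\exp(\sum_iY_i\bar x_i^T\Delta)\mid\mathcal D_N\}$ and $q=\sum_i(\bar x_i^T\Delta)^2$. The conditional law of $Y$ under $\phi_0+\Delta$ has a density with respect to that under $\phi_0$. The logarithm of its second moment is

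$$\Lambda(2\Delta)-2\Lambda(\Delta)\le f(2\Delta)-2f(\Delta)+q/4\le f(2\Delta)+2f(-\Delta)+3q/4.$$

The first inequality uses (1) and $\eta'\le1/4$, and the second uses (2). By (6) and (R.1), the right side is bounded above by $O_p(d)$, uniformly in $\Delta$. The Cauchy–Schwarz inequality for the three copies then gives, uniformly,
$$\log\mathbb E_{\phi_0+\Delta}[\exp\{dT/(2t_N)\}\mid\mathcal D_N]=O_p(d).$$

The function $(\log x)^3$ is concave on $[e^2,\infty)$. Jensen's inequality at $x=\exp\{2+dT/(2t_N)\}$ yields $\mathbb E_{\phi_0+\Delta}(T^3\mid\mathcal D_N)=O_p(t_N^3)$. Lemma B.1 and polarization prove the first claim.

By Lemma A.2 and Theorem 1, both estimators lie within $O_p\{(d/N)^{1/2}\}$ of $\phi_0$. With probability tending to one they are supported on $A$ and interior to $\Phi$. The first-order conditions and (9) give $\|\nabla_A\ell(\hat\phi)\|=o_p(N^{1/2})$. Taylor's theorem, with remainder $O_p(t_N^3d/N)=o_p(N^{1/2})$, gives (10). ∎

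Now assume (R.1) and (R.2). With $V=\sum_i(Y_i-\eta_i)\bar x_i$, we have

$$U=\mathbb E(V\mid\mathcal D_N),\qquad H=\sum_i\eta_i(1-\eta_i)\bar x_i\bar x_i^T-\operatorname{Var}(V\mid\mathcal D_N).\tag{11}$$

Hence $\mathcal I_N=\operatorname{Var}U$.

*A lower bound on the information.* For a unit $v$ and $0<\delta\le1$, (C.2) gives $\mathbb E(e^{f(\delta v)/2}-1)^2\ge2(1-e^{-\kappa N\delta^2})$. Dividing by $\delta^2$ and letting $\delta\to0$ shows that

$$v^T\mathcal I_Nv\ge8\kappa N.\tag{12}$$

The limit is justified by two uses of dominated convergence. Given the covariates, $|f(\delta v)|\le\delta\sum_i|v^T\bar x_i|$. The conditional mean of $(e^{f(\delta v)/2}-1)^2$ is at most its complete-data counterpart, which is at most $\delta^2\sum_i(v^T\bar x_i)^2/16$.

*A linear expansion.* Let $a=\mathcal I_N^{-1}u/(u^T\mathcal I_N^{-1}u)^{1/2}$. Then $a^T\mathcal I_Na=1$ and $\|a\|=O(N^{-1/2})$. With $\hat\Delta=\hat\phi_A-\phi_{0A}$, the left side of (5) equals

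$$a^T\mathcal I_N\hat\Delta=a^TU+a^T(H\hat\Delta-U)-a^T(H-\mathcal I_N)\hat\Delta=a^TU+o_p(1),$$

by (10) and (R.2). The same expansion holds for an oracle estimator.

*Normality of $a^TU$.* For fixed real $h$, Lemma B.2 and (R.2) give
$$Z_N=e^{f(ha)}=\exp\{h\,a^TU-h^2/2+o_p(1)\}.$$
We have $\mathbb E(Z_N\mid X)=1$. Comparison with the complete-data likelihood ratio gives
$$\mathbb E(Z_N^2\mid X)\le\exp\Big\{h^2\sum_i(a^T\bar x_i)^2/4\Big\}=O_p(1).$$
Since $\mathbb E[Z_N1\{Z_N>M\}]\le\mathbb E\min\{1,\mathbb E(Z_N^2\mid X)/M\}$, the $Z_N$ are uniformly integrable.

The variables $a^TU$ have mean zero and unit variance, so they are tight. Any subsequential limit $G$ satisfies $\mathbb Ee^{hG-h^2/2}=1$ for all $h$, and is therefore standard normal. This proves (5).

Finally, Lemma B.2 and (R.2) give $\|-\nabla_A^2\ell(\hat\phi)-\mathcal I_N\|=o_p(N)$. By (12), the observed information may replace $\mathcal I_N$.

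### B.3 Large groups

We use the standard fact that a seminorm on $\mathbb R^d$ is bounded on the unit sphere by twice its maximum over a fixed net of at most $5^d$ unit vectors. Since $\mathbb E\exp\{\sum_i(v^T\bar x_i)^2/K\}\le2^N$, this gives the bound on $\sum_i\bar x_i\bar x_i^T$ in (R.1) under both (G) and (O).

Let group $j$ have size $m_j$, cell sum $z_j$, and contributions $V_j$ and $H_j$ to $V$ and $H$. These are independent across groups. Put $t_N=(Nm^{1/2})^{1/3}$. Then $\sum_jm_j^{3/2}\le t_N^3$ and $dt_N^3=o(N^{3/2})$.

Fix a unit $v$. The variable $v^TV_j$ is a sum of $m_j$ independent centered sub-Gaussian variables. The vector $z_j$ is a combination, with coefficients of modulus one, of three vectors distributed as $V_j$. So $|v^Tz_j|$ is stochastically dominated by $Cm_j^{1/2}(1+|G_j|)$, where the $G_j$ are independent standard normal variables.

The $\ell_3$ norm of $(m_j^{1/2}G_j)_j$ has mean at most $Ct_N$ and is $m^{1/2}$-Lipschitz in $(G_j)_j$. Gaussian concentration gives, for $h>0$,

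$$\log\mathbb E\exp\Big\{h\Big(\sum_j|v^Tz_j|^3\Big)^{1/3}\Big\}\le Cht_N+Ch^2m.$$

The same argument, with groups of size one, bounds $(\sum_i|v^T\bar x_i|^3)^{1/3}$. Combining the two bounds by the Cauchy–Schwarz inequality and summing over the net,
$$\log\mathbb E\exp(dT/t_N)\le Cd+Cd^2(m/N)^{2/3}=O(d).$$
Markov's inequality gives (R.1).

For unit $v,v'$, (11) and the bound $\mathbb E(v^TV_j)^4\le Cm_j^2$ give $\mathbb E(v^TH_jv')^2\le Cm_j^2$. Hence $\operatorname{Var}(v^THv')\le CmN$, and
$$\mathbb E\|H-\mathcal I_N\|_F^2\le Cd^2mN,\qquad\mathbb E\|(H-\mathcal I_N)v\|^2\le CdmN.$$
Since $md^2=o(N)$, (R.2) follows.

*Fixed $d$ with two moments.* Let $\sigma_j^2$ be the sum of $\|\bar x_i\|^2$ over group $j$. Then $\sum_j\sigma_j^2=O_p(N)$. For every $M$,
$$\max_j\sigma_j^2\le mM+\sum_i\|\bar x_i\|^21\{\|\bar x_i\|^2>M\},$$
so $\max_j\sigma_j^2=o_p(N)$. We may thus choose $t_N=o(N^{1/2})$ such that $\sum_j\sigma_j^3\le t_N^3$ with probability tending to one. On that event, the inequalities of Hoeffding and Minkowski give $\{\mathbb E(T^{3k}\mid X)\}^{1/k}\le Ck^{3/2}t_N^3$ for all $k\ge1$. So $T/t_N$ is sub-Gaussian given $X$, and (R.1) holds.

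The averages $\sigma_j^2/m_j$ are uniformly integrable. So are the $\|V_j\|^2/m_j$, because $\mathbb E(\|V_j\|^4\mid X)\le C\sigma_j^4$. By (11), so are the $H_j/m_j$. The weak law for independent uniformly integrable variables, with weights $m_j/N\le m/N\to0$, gives (R.2).

### B.4 Overlapping pools

*Step 1: cells are small.* We claim that every fixed set $F$ of individuals satisfies

$$P(\text{all members of }F\text{ are disputed})\le(2eD)^{-|F|}.\tag{13}$$

Under (i), changing $y_i$ from 0 to 1 multiplies $\prod_lg_l(y)$ by at most $\rho^r$. Given the data and the other statuses, $Y_i=1$ therefore has probability at most $\rho^r\eta_i$. A disputed individual is positive in some copy. Summing over the $3^{|F|}$ choices of these copies bounds the conditional probability of the event in (13) by $\prod_{i\in F}3\rho^r\eta_i$. Taking expectations proves (13).

Under (ii), let $\delta$ be the bound on the error rates. Any set $F'$ contains at least $|F'|/(D+1)$ pairwise nonadjacent individuals. If all of them are misdiagnosed, each has an error among its at most $r$ assays. Specify for each the position of such an assay in its own sequence of assays. The specified assays are distinct, each is recognizable before it is run, and each errs with conditional probability at most $\delta$. Hence
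$$P(\text{all of }F'\text{ are misdiagnosed})\le(r\delta)^{|F'|/(D+1)}\le(6eD)^{-3|F'|}.$$
Every disputed individual has a copy that contradicts its diagnosis. In each of the $3^{|F|}$ assignments of such copies, one copy receives at least $|F|/3$ individuals. That copy has the same joint law with the data as $Y$, which proves (13).

Let $\mathcal C(i)$ be the cell containing $i$, or the empty set if $i$ is undisputed. In a graph with degrees at most $D$, a given vertex lies in at most $(eD)^k$ connected sets of size $k$. Therefore

$$P\{|\mathcal C(i)|\ge k\}\le2^{-k}.\tag{14}$$

*Step 2: condition (R.1).* Let $n_*$ be the largest cell size. By (14), $\mathbb Ee^{n_*/2}\le CN$. Also $T^3\le(1+n_*^2)\sum_i\|\bar x_i\|^3$. By Chebyshev's inequality, the covariates satisfy $\sum_i\|\bar x_i\|^3\le CNd^{3/2}$ with probability tending to one.

Take $t_N=CN^{1/3}d^{3/2}\log N$ with $C$ large. On that event, $dT/t_N\le(1+n_*)/(2\log N)$. By Jensen's inequality, the exponential of the right side has mean at most $(CN)^{1/\log N}=O(1)$. Thus (R.1) holds if $d\le N^{1/12}$.

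*Step 3: a covariance bound.* Let $f_1$ and $f_2$ take values in $[-1,1]$ and depend on the data and on the statuses in $F_1$ and $F_2$, respectively. Their conditional covariance is
$$\tfrac12\,\mathbb E[\{f_1(Y^1)-f_1(Y^2)\}\{f_2(Y^1)-f_2(Y^2)\}\mid\mathcal D_N].$$
If no cell meets both sets, exchanging the first two copies on the cells that meet $F_1$ reverses the sign of the product. Hence

$$|\operatorname{Cov}(f_1,f_2\mid\mathcal D_N)|\le2P(\text{some cell meets both }F_1\text{ and }F_2\mid\mathcal D_N).\tag{15}$$

*Step 4: condition (R.2).* Let $\mathcal B(i,k)$ be the ball of radius $k$ about $i$. It has at most $D^{k+1}$ members. By (15),
$$\sum_{j\notin\mathcal B(i,k)}|\operatorname{Cov}(Y_i,Y_j\mid\mathcal D_N)|\le2\,\mathbb E[|\mathcal C(i)|1\{|\mathcal C(i)|>k\}\mid\mathcal D_N].$$
By (14), this has $L^2$ norm at most $C2^{-k/3}$.

For $j\in\mathcal B(i,k)$ and an integer $h\ge1$, let $Y_{\rm out}$ be the statuses outside $\mathcal B(i,k+h)$. Put $c_{ij}=\operatorname{Cov}(Y_i,Y_j\mid\mathcal D_N,Y_{\rm out})$. Apply (15) with $f_1\in\{Y_i,Y_j,Y_iY_j\}$, and with $f_2$ the sign of $\mathbb E(f_1\mid\mathcal D_N,Y_{\rm out})-\mathbb E(f_1\mid\mathcal D_N)$. With (14), this gives
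$$\mathbb E|\mathbb E(f_1\mid\mathcal D_N,Y_{\rm out})-\mathbb E(f_1\mid\mathcal D_N)|\le4\cdot2^{-h}.$$
So the bounded variable $c_{ij}-\operatorname{Cov}(Y_i,Y_j\mid\mathcal D_N)$ has $L^2$ norm at most $C2^{-h/2}$.

Define $\tilde H=\sum_i\tilde H_i$, where
$$\tilde H_i=\eta_i(1-\eta_i)\bar x_i\bar x_i^T-\sum_{j\in\mathcal B(i,k)}c_{ij}\bar x_i\bar x_j^T.$$
The $L^2$ norm of $\max_i\|\bar x_i\|^2$ is at most $Cd\log N$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E\|H-\tilde H\|_F\le CdN\log N\,(2^{-k/3}+D^k2^{-h/2}).$$

By (1) and locality, $\tilde H_i$ depends only on the independent triples in $\mathcal B(i,k+h+r)$. It is thus independent of each of the other summands, apart from at most $CD^{2k+2h}$ of them. Its Frobenius norm has $L^2$ norm at most $CdD^k$. Hence
$$\mathbb E\|\tilde H-\mathbb E\tilde H\|_F\le CdN^{1/2}D^{2k+h}.$$

Take $h=\lceil4\log_2D\rceil k$, and let $k$ be the largest integer with $D^{2k+h}\le N^{1/4}$. The last two bounds give $\mathbb E\|H-\mathcal I_N\|_F\le CdN^{1-c_1}$ for some $c_1>0$. Thus (R.2) holds if $d\le N^{c_1/2}$. This completes the proof of Theorem 3. ∎

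## Appendix C. Proofs of the propositions

*Proof of Proposition 1.* Let $\phi=\phi_0+\Delta$ and $\epsilon^2=\mathbb E\{\eta_1(\phi)-\eta_1\}^2$. Put $M=R(2K/c_0)^{1/2}$. With probability at least $c_0/2$, both $|x_1^T\Delta|\ge c_0\|\Delta\|$ and $|x_1^T\phi_0|\le M$. On that event, $|\eta_1(\phi)-\eta_1|\ge\eta'(M+1)\min(c_0\|\Delta\|,1)$. Hence $\epsilon^2\ge c\min(\|\Delta\|^2,1)$.

Discarding data can only increase the affinity. It therefore suffices to bound the affinity of the initial assays by $\exp(-cN\epsilon^2)$. We use the fact that two laws at total variation distance $\delta$ have affinity at most $1-\delta^2/2$.

(a) Consider a pool $\{1,\dots,k\}$. Let $F_i=1-\eta_i(\phi)$ and $G_i=1-\eta_i$, with means $\bar F$ and $\bar G$. Note that $\bar G\ge c$. Let $\delta$ be the $L^2$ norm of $\prod_iF_i-\prod_iG_i$. Taking expectations gives
$$\bar G^{k-1}|\bar F-\bar G|\le|\bar F^k-\bar G^k|\le\delta.$$
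Conditioning on $X_1$ gives $\|F_1\bar F^{k-1}-G_1\bar G^{k-1}\|_{L^2}\le\delta$. Hence
$$\bar G^{k-1}\epsilon\le\delta+(k-1)|\bar F-\bar G|\le C\delta.$$
Given the covariates, the pool tests positive with probability $\mathrm{Se}-(\mathrm{Se}+\mathrm{Sp}-1)\prod_iF_i$. Its affinity is thus at most $1-c_0^2\delta^2/2\le e^{-c\epsilon^2}$. Multiply over the independent pools.

(b) Condition on the covariates. Let $q$ be the probability that a given pool tests positive, and $q_i$ the probability that both the pool and the retest of its member $i$ are positive. With primes marking the retest,
$$q_i=(1-\mathrm{Sp}')q+\mathrm{Se}(\mathrm{Se}'+\mathrm{Sp}'-1)\eta_i(\phi).$$
The total variation distance for this pool is therefore at least $c\max_i|\eta_i(\phi)-\eta_i|$, the maximum being over its members. Multiplying over pools bounds the conditional affinity by $\exp[-c\sum_{i=1}^N\{\eta_i(\phi)-\eta_i\}^2]$. The summands are i.i.d. and bounded, so the expectation is at most $\exp(-cN\epsilon^2)$. ∎

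*Proof of Proposition 2.* (a) Fix $s-1$ active covariates, and choose the last uniformly from the remaining $p-s+1$. For the complete data, the Kullback–Leibler divergence between two choices is at most $N\cdot2b^2/8$. No protocol increases it. Fano's inequality bounds the average error probability below by
$$1-\frac{Nb^2/4+\log2}{\log(p-s+1)}\ge\frac34-o(1).$$

(b) Take $S_0=\{1,\dots,s\}$, and note that $\|\phi_0\|\to0$. Use perfect individual assays. Test the first $n=\lfloor N/2\rfloor$ individuals, so that (C.2) holds by Proposition 1. Project $\sum_{i\le n}(Y_i-\eta_i)\bar x_i$ onto the coordinates $2,\dots,s$, and let $v$ be the unit vector in that direction. By Chebyshev's inequality, the projection has length $(Ns/8)^{1/2}\{1+o_p(1)\}$.

Test individual $i>n$ exactly when $x_{i1}\,v^T\bar x_i>0$. Then $U$ and $H$ are the ordinary logistic score and information of the tested individuals. Given the first stage, the second-stage score terms are independent and centered. Hence
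$$e_1^TU=O_p(N^{1/2}),\qquad v^TU=(Ns/8)^{1/2}\{1+o_p(1)\}.$$

Independent standard normal variables satisfy $\mathbb E[G_1G_21\{G_1G_2>0\}]=1/\pi$. Since $d^2=o(N)$ and $\|\phi_0\|\to0$, Chebyshev's inequality for each stage gives $\|H/N-M\|=o_p(1)$, where
$$M=m_1I_d+m_2(e_1v^T+ve_1^T),\qquad m_1=\frac3{16},\quad m_2=\frac1{8\pi}.$$

Take single individuals as cells. Then $T^3\le2\sup_{\|v'\|=1}\sum_i|v'^T\bar x_i|^3$. This bound is a function of the covariates, and it is $O_p(N)$ by Section B.3 with $m=1$. So (R.1) holds with $t_N=N^{1/3}$. By (10) and Lemma A.2(i), the oracle estimator satisfies $NM(\hat\phi_A-\phi_{0A})=U+o_p\{(Ns)^{1/2}\}$. Its first slope is therefore
$$\hat\beta_1=\Big\{\frac13-\frac{m_2}{8^{1/2}(m_1^2-m_2^2)}+o_p(1)\Big\}(s/N)^{1/2}.$$
The subtracted constant exceeds $0.41$, so $P(\hat\beta_1<0)\to1$.

(c) Again use perfect individual assays. Form one group of $2n$ individuals, where $n=\lfloor aN\rfloor$, and make everyone else a group of size one. Test all the singletons and the first $n$ members of the large group. Test its other members only if more than half of those $n$ are positive. Proposition 1 gives (C.2).

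The oracle estimator of $\alpha_0=0$ is the logit of the proportion of positives among those tested. By the central limit theorem,
$$N^{1/2}\hat\alpha\to\frac{4(G_1+G_21\{G_1>0\}+G_3)}{1-a+a1\{G_1>0\}}\quad\text{in distribution},$$
where the $G_k$ are independent centered normal variables with variances $a/4$, $a/4$ and $(1-2a)/4$. The limit has mean $-4a\,\mathbb E\max(G_1,0)/(1-a)<0$. No nonrandom rescaling of $\hat\alpha$ can therefore converge to $N(0,1)$. ∎
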